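# The number of orthogonal martingales in the maximum principle for $G$-Volterra equations with a continuous convolution kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle for stochastic Volterra integral equations driven by a $G$-Brownian motion $B$ holds under a reference probability, and its adjoint equation contains a field of martingales orthogonal to $B$. In this paper, we determine how far this term can be reduced by a good choice of the reference probability. We treat convex control domains, continuous convolution kernels $K$ and non-degenerate nonlinear $G$, under the usual differentiability and growth assumptions. Every optimal control has a reference probability under which $B$ and $\deg K$ further martingales represent all square integrable martingales, where $\deg K$ is the McMillan degree. For every such kernel, a linear-quadratic problem with deterministic coefficients shows that no smaller number suffices. When $\deg K=\infty$, as for $K(t)=t^\alpha$ with non-integer $\alpha>0$, we also construct a linear-quadratic problem with random data whose unique reference probability follows any prescribed admissible volatility model on a fixed subinterval.

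## 1 Introduction

Let $B$ be a Brownian motion. A controlled system that remembers its past through a kernel $K$ is described by the stochastic Volterra integral equation (SVIE)
$$
X(t)=\phi(t)+\int_0^tK(t-s)b(s,X(s),u(s))\,ds+\int_0^tK(t-s)\sigma(s,X(s),u(s))\,dB_s. \tag{1.1}
$$
Equations of this type were studied by Berger and Mizel [3]. Yong [18, 19] identified the adjoint equation of the control problem as a backward SVIE, whose martingale part is an integral with respect to $B$. In a general filtration an orthogonal martingale has to be added; see El Karoui and Huang [8] and, for Volterra equations, Popier [16].

When the volatility is ambiguous, $B$ is replaced by Peng's $G$-Brownian motion [15], and the cost becomes a supremum over a set $\mathcal P$ of martingale laws. Control problems of this kind were considered by Xu [17] and Biagini et al. [4]. Hu and Ji [9] used a minimax theorem to obtain a maximum principle for $G$-SDEs under a single worst-case law, called a reference probability. Zhao and Hu [20] recently obtained such a principle for $G$-SVIEs. Their adjoint equation has the form
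$$
Y(t)=\psi(t)+\int_t^Tf(t,s,Y(s),Z(s,t))\,ds-\int_t^TZ(t,s)\,dB_s-\int_t^TdN(t,s), \tag{1.2}
$$
where each $N(t,\cdot)$ is a martingale orthogonal to $B$.

The term $N$ is introduced in [9, Remark 4.7] and [20, Section 4.2] because martingale representation may fail, and it also appears in the recent work [13]. To our knowledge, it has not been decided whether it can be avoided. The laws with the representation property already suffice to compute the $G$-expectation [7], and a reference probability need not be unique. One may therefore hope to choose it so that $N=0$, or at least so that the whole field $N$ is driven by finitely many martingales.

In this paper, we answer this question for all continuous convolution kernels $K:[0,T]\to\mathbb R^{n\times n}$. We assume that $G$ is non-degenerate and not linear, that the control domain is convex, and that the coefficients satisfy the conditions (H1)–(H3) of Section 3. As in [20], the free term $\phi$ may be random. Let $\nu(P)$ be the number of martingales that must be added to $B$ to obtain martingale representation under $P$. Let $\deg K$ be the least $r$ such that $K(t)=Ce^{tA}D$ with an $r\times r$ matrix $A$, and $\infty$ if there is none. We prove the following.

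1. If $\deg K<\infty$, every optimal control has a reference probability with $\nu(P)\le\deg K$ (Theorem 4.3).
2. For every $K\neq0$ there is a solvable linear-quadratic problem with deterministic coefficients in which every reference probability has $\nu(P)\ge\deg K$ (Theorem 5.3). The field $N$ in (1.2) itself needs this many martingales.
3. If $\deg K=\infty$, there are a subinterval $[\tau,T_1]$ and one linear-quadratic problem with random data in which the reference probability can be made unique and arbitrary on $[\tau,T_1]$, by changing only a deterministic linear term of the cost (Theorem 6.1).

The optimal number is thus $n$ for $n$-dimensional $G$-SDEs, $r$ for a scalar sum of $r$ distinct exponentials, and $\infty$ for $t^\alpha$ with non-integer $\alpha>0$. In particular, the field $N$ of [20] cannot in general be replaced by integrals against finitely many martingales, even when the state, the control and $B$ are scalar.

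There are two difficulties. A reference probability satisfies infinitely many inequalities, one for each control, and the adjoint processes depend on the probability. For the upper bound, we use a pathwise duality formula to show that all these inequalities survive any bounded change of measure that preserves $B$ and $\deg K$ particular martingales. For the lower bound, all reference probabilities must be handled at once. We force the volatility to reveal $\deg K$ signs immediately after a fixed time, while stationarity of the control fixes their conditional means just before that time.

The link between extreme laws and martingale representation is due to Jacod and Yor [11], and $\nu$ is a version of the multiplicity of Davis and Varaiya [5]. The closest earlier use of that link known to us is by Acciaio and Larsson [1]. They characterize the extreme martingale measures under finitely many moment constraints, and filtrations that branch at deterministic times also occur in their work. The facts about kernels behind Lemma 5.1 are classical; see Kalman [12] for minimal realizations and [2] for finite-dimensional translation invariant spaces.

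Section 2 collects preliminaries, and Section 3 formulates the problem and the main theorem. The upper and lower bounds are proved in Sections 4 and 5. Section 6 treats kernels of infinite degree.

## 2 Preliminaries

### 2.1 $G$-expectation

Let $\Omega_T$ be the space of continuous paths $[0,T]\to\mathbb R^d$ starting at $0$, with canonical process $B$. Throughout, $\Sigma$ is a compact convex set of positive definite symmetric $d\times d$ matrices with more than one element, and
$$G(A)=\tfrac12\max_{\gamma\in\Sigma}\operatorname{tr}(\gamma A).$$

We use the notation of [15]. The space $Lip(\Omega_t)$ consists of the bounded Lipschitz functions of finitely many $B_s$ with $s\le t$, and $L_G^p(\Omega_t)$ is its completion under $\hat{\mathbb E}[|\cdot|^p]^{1/p}$. The space $M_G^p(0,T)$ is the completion of the step processes $\sum_i\theta_iI_{[t_i,t_{i+1})}$, $\theta_i\in Lip(\Omega_{t_i})$, under $\hat{\mathbb E}[\int_0^T|\cdot|^pdt]^{1/p}$.

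Let $\mathcal P$ be the set of laws under which $B$ is a martingale and $d\langle B\rangle_t=\gamma_t\,dt$ with $\gamma_t\in\Sigma$.

**Theorem 2.1** ([6], [7, Proposition 3.5 and Remark 3.6]). The set $\mathcal P$ is convex and weakly compact. For $\xi\in L_G^1(\Omega_T)$, the map $P\mapsto E_P[\xi]$ is weakly continuous on $\mathcal P$, and its maximum is $\hat{\mathbb E}[\xi]$.

By the separation theorem, $\mathcal P$ is also the set of all probabilities dominated by $\hat{\mathbb E}$, which is the definition used in [9, 20]. Under each $P\in\mathcal P$, the $G$-stochastic integrals agree with the usual ones.

### 2.2 Martingale representation

For $P\in\mathcal P$, let $(\mathcal F_t^P)$ be the right-continuous completed filtration of $B$. For $\tau>0$, the $\sigma$-field $\mathcal F^P_{\tau-}$ is generated by $(B_s)_{s<\tau}$ and the null sets. By Lévy's theorem, $W=\int_0^\cdot\gamma_s^{-1/2}dB_s$ is a Brownian motion in this filtration. Martingales are taken càdlàg, and two square integrable martingales are orthogonal if their predictable covariation vanishes.

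**Definition 2.2.** We denote by $\nu(P)$ the least integer $k\ge0$ with the following property. There are pairwise orthogonal real square integrable martingales $N^1,\dots,N^k$, orthogonal to $B$, such that every real square integrable martingale can be written as
$$
L_t=L_0+\sum_{i=1}^d\int_0^t\zeta^i_s\,dB^i_s+\sum_{i=1}^k\int_0^t\rho^i_s\,dN^i_s \tag{2.1}
$$
with predictable square integrable integrands. If there is no such $k$, we set $\nu(P)=\infty$.

**Theorem 2.3** (Jacod–Yor [11]; see [10, Chapter XI]). Let $V$ be a finite-dimensional square integrable martingale with $V_0=0$, in a filtration satisfying the usual conditions. Suppose that every bounded martingale $L$ for which $LV$ is a martingale is a deterministic constant. Then the initial $\sigma$-field is trivial, and every martingale is a constant plus a vector stochastic integral with respect to $V$.

We use it in the following form.

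**Lemma 2.4.** Let $P\in\mathcal P$, and let $N$ be an $\mathbb R^r$-valued square integrable martingale, orthogonal to $B$, with $N_0=0$. If $V=(B,N)$ satisfies the hypothesis of Theorem 2.3, then $\mathcal F_0^P$ is trivial and $\nu(P)\le r$.

**Proof.** Let $L$ be a square integrable martingale orthogonal to $V$, with $L_0=0$. Write $L=\int\zeta\,dV$ by Theorem 2.3. For each $j$, the martingale $L$ is orthogonal to
$$\int\zeta I_{\{|\zeta|\le j\}}\,dV=\int I_{\{|\zeta|\le j\}}\,dL.$$
Hence $E_P\int_0^T I_{\{|\zeta|\le j\}}\,d\langle L\rangle=0$, and letting $j\to\infty$ gives $L=0$.

Now orthogonalize the components of $N$ by successive Kunita–Watanabe projections. Project an arbitrary square integrable martingale onto $B$ and the resulting $r$ martingales. The remainder is orthogonal to $V$, so it vanishes. This gives (2.1) with $k=r$. $\Box$

## 3 Stochastic optimal control problem

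Let $U\subset\mathbb R^m$ be nonempty and convex, and let $\mathcal U[0,T]=M_G^2(0,T;U)$. Fix a continuous function $K:[0,T]\to\mathbb R^{n\times n}$. A *problem with kernel $K$* has the state equation
$$
\begin{aligned}
X^u(t)=\phi(t)+\int_0^tK(t-s)\Big\{&b(s,X^u(s),u(s))\,ds+\sum_{i,j=1}^dh^{ij}(s,X^u(s),u(s))\,d\langle B^i,B^j\rangle_s\\
&+\sum_{i=1}^d\sigma^i(s,X^u(s),u(s))\,dB^i_s\Big\}.
\end{aligned} \tag{3.1}
$$
Its cost, to be minimized over $\mathcal U[0,T]$, is
$$
J(u)=\hat{\mathbb E}[\Gamma(u)],\qquad \Gamma(u)=\varphi(X^u(T))+\int_0^Tg(t,X^u(t),u(t))\,dt. \tag{3.2}
$$
The coefficients are defined for $(x,u)\in\mathbb R^n\times\mathbb R^m$ and may depend on $\omega$. We assume the following.

**(H1)** $\phi\in M_G^2(0,T;\mathbb R^n)$, $\phi(t)\in L_G^2(\Omega_t)$ for each $t$, and $t\mapsto\phi(t)$ is continuous in $L_G^2$. For fixed $(x,u)$, we have $b,h^{ij},\sigma^i\in M_G^2(0,T;\mathbb R^n)$, $g\in M_G^1(0,T)$ and $\varphi\in L_G^1(\Omega_T)$.

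**(H2)** $b,h^{ij},\sigma^i,g,\varphi$ are differentiable in $(x,u)$. Their derivatives are uniformly continuous in $(x,u)$, uniformly in $(t,\omega)$.

**(H3)** The derivatives of $b,h^{ij},\sigma^i$ are bounded. The functions $b,h^{ij},\sigma^i,g_x,g_u,\varphi_x$ are bounded by a constant times $1+|x|+|u|$.

Since $K$ is bounded and uniformly continuous, the Volterra coefficients of (3.1) satisfy assumptions (H1)–(H6) of [20]. In particular, (3.1) is uniquely solvable.

Fix $\bar u\in\mathcal U[0,T]$ with state $\bar X$. A bar on a coefficient denotes evaluation along $(\bar X,\bar u)$. For $u\in\mathcal U[0,T]$, put $v=u-\bar u$ and let $X_1$ solve the variational equation
$$
X_1(t)=\int_0^tK(t-s)\Big\{(\bar b_xX_1+\bar b_uv)\,ds+\sum_{i,j}(\bar h^{ij}_xX_1+\bar h^{ij}_uv)\,d\langle B^i,B^j\rangle_s+\sum_i(\bar\sigma^i_xX_1+\bar\sigma^i_uv)\,dB_s^i\Big\}. \tag{3.3}
$$
Set
$$
\Psi_{\bar u}(u)=\varphi_x(\bar X(T))\cdot X_1(T)+\int_0^T(\bar g_x\cdot X_1+\bar g_u\cdot v)\,dt. \tag{3.4}
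$$

**Definition 3.1.** A law $P\in\mathcal P$ is a *reference probability* for $\bar u$ if
$$
E_P[\Gamma(\bar u)]=J(\bar u)\quad\text{and}\quad E_P[\Psi_{\bar u}(u)]\ge0\ \text{ for all }u\in\mathcal U[0,T]. \tag{3.5}
$$
The set of these laws is denoted by $\mathcal R(\bar u)$.

**Theorem 3.2** ([20, Theorem 4.4 and its proof]). Assume (H1)–(H3), and let $\bar u$ be optimal. Then $\Gamma(\bar u)$ and all $\Psi_{\bar u}(u)$ belong to $L_G^1(\Omega_T)$, and $\mathcal R(\bar u)\ne\emptyset$.

**Remark 3.3.** The proof of [20, Theorem 4.10] identifies $E_P[\Psi_{\bar u}(u)]$ with $E_P\int_0^TH_u\cdot(u-\bar u)\,dt$, where $H$ is the Hamiltonian. Hence $\mathcal R(\bar u)$ contains every worst-case law under which the pointwise maximum principle holds for all $u$. Our lower bound applies to all such laws, however they are obtained.

**Definition 3.4.** The *McMillan degree* $\deg K$ is the least integer $r\ge0$ such that
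$$K(t)=Ce^{tA}D\quad\text{on }[0,T]$$
for some $C\in\mathbb R^{n\times r}$, $A\in\mathbb R^{r\times r}$ and $D\in\mathbb R^{r\times n}$. If there is no such $r$, then $\deg K=\infty$.

For example, the constant kernel $I_n$ has degree $n$. For scalar $K$, the degree is the least order of a homogeneous linear differential equation with constant coefficients satisfied by $K$.

The main result is the following.

**Theorem 3.5.** Let $K$ be continuous and $k\in\{0,1,2,\dots\}$. The following are equivalent.

(a) In every problem with kernel $K$ satisfying (H1)–(H3), every optimal control has a reference probability $P$ with $\nu(P)\le k$.

(b) $\deg K\le k$.

The implication (b)$\Rightarrow$(a) follows from Theorem 4.3, and (a)$\Rightarrow$(b) follows from Theorem 5.3.

## 4 Upper bound for the number of orthogonal martingales

In this section, (H1)–(H3) hold, $\bar u$ is optimal and $r=\deg K<\infty$. Write
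$$
K(t-s)=C_tD_s,\qquad C_t=Ce^{tA},\quad D_s=e^{-sA}D. \tag{4.1}
$$
If $r=0$, all $\mathbb R^r$-valued processes below are absent.

### 4.1 Adjoint equation and pathwise duality

Fix $P\in\mathcal P$ and put
$$a=b+\sum_{i,j}\gamma^{ij}h^{ij},\qquad c^k=\sum_i(\gamma^{1/2})^{ik}\sigma^i,\qquad F=D_t\bar a_xC_t,\qquad F^k=D_t\bar c^k_xC_t.$$
The processes $F$ and $F^k$ are bounded. Consider the $\mathbb R^r$-valued equation
$$
\begin{cases}
-dp_t=\Big(F^\top p_t+\sum_k(F^k)^\top q^k_t+C_t^\top\bar g_x\Big)dt-\sum_kq^k_t\,dW^k_t-dN_t,\\[2pt]
\ \ \ p_T=C_T^\top\varphi_x(\bar X(T)).
\end{cases} \tag{4.2}
$$
Its driver is Lipschitz and its data are square integrable. Hence it has a solution with
$$E_P\Big[\sup_t|p_t|^2+\int_0^T|q_t|^2dt\Big]<\infty,$$
where $N$ is a square integrable martingale orthogonal to $B$ and $N_0=0$. See [8], and [14, Theorem 3.5] for filtrations satisfying only the usual conditions. Define
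$$
\mathcal H_t=\bar g_u+\bar a_u^\top D_t^\top p_t+\sum_k(\bar c^k_u)^\top D_t^\top q^k_t.
$$
None of $p,q,N,\mathcal H$ depends on the competing control $u$.

**Lemma 4.1.** For each $u\in\mathcal U[0,T]$,
$$
\Psi_{\bar u}(u)=\int_0^T\mathcal H_t\cdot v(t)\,dt+M^u_T,\qquad P\text{-a.s.}, \tag{4.3}
$$
where $M^u$ is a sum of stochastic integrals with respect to $W$ and $N$. The integrand of $N$ is continuous, and $E_P[\sup_t|M^u_t|]<\infty$.

**Proof.** Set
$$
\Theta_t=\int_0^tD_s\Big\{(\bar a_xX_1+\bar a_uv)\,ds+\sum_k(\bar c^k_xX_1+\bar c^k_uv)\,dW^k_s\Big\}.
$$
This is a continuous semimartingale with $E_P[\sup_t|\Theta_t|^2]<\infty$. By (3.3) and (4.1), $X_1(t)=C_t\Theta_t$. Therefore
$$
d\Theta_t=(F\Theta_t+D_t\bar a_uv)\,dt+\sum_k(F^k\Theta_t+D_t\bar c^k_uv)\,dW^k_t.
$$
Since $\Theta$ is continuous and $N$ is orthogonal to $W$, the covariation of $\Theta$ and $N$ vanishes. Integration by parts gives
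$$
p_T\cdot\Theta_T=\int_0^T\Big(p\cdot D_t\bar a_uv+\sum_kq^k\cdot D_t\bar c^k_uv-\bar g_x\cdot X_1\Big)dt+M^u_T,
$$
where
$$
M^u_t=\sum_k\int_0^t\big(p_{s-}\cdot(F^k\Theta_s+D_s\bar c_u^kv)+\Theta_s\cdot q^k_s\big)\,dW_s^k+\int_0^t\Theta_s\cdot dN_s.
$$
As $p_T\cdot\Theta_T=\varphi_x(\bar X(T))\cdot X_1(T)$, we obtain (4.3). The bound on $M^u$ follows from the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities. $\Box$

**Lemma 4.2.** If $P\in\mathcal R(\bar u)$, then for each $u\in\mathcal U[0,T]$ we have $\mathcal H\cdot(u-\bar u)\ge0$, $dt\otimes P$-a.e.

**Proof.** Let $\theta=\sum_i\theta_iI_{[t_i,t_{i+1})}$ with $\theta_i\in Lip(\Omega_{t_i})$ and $0\le\theta_i\le1$. The control $\bar u+\theta v$ is admissible, so (3.5) and (4.3) give
$$
E_P\int_0^T\theta_t\,\mathcal H_t\cdot v(t)\,dt\ge0. \tag{4.4}
$$
Every $[0,1]$-valued progressive process is a limit of such $\theta$ in $dt\otimes P$-measure. To see this, first approximate it by adapted step processes. Delay these slightly, so that the value on each interval is a.s. a function of the path up to its left endpoint. Then approximate the values by Lipschitz cylinder functions.

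Since $\mathcal H\cdot v$ is integrable, (4.4) extends to the indicator of $\{\mathcal H\cdot v<0\}$. This set is therefore null. $\Box$

### 4.2 Extreme reference probabilities

**Theorem 4.3.** Assume (H1)–(H3) and $\deg K<\infty$, and let $\bar u$ be optimal. Then $\mathcal R(\bar u)$ has extreme points. Under each extreme point $P$, the $\sigma$-field $\mathcal F^P_0$ is trivial and $\nu(P)\le\deg K$.

**Proof.** By Theorems 2.1 and 3.2, $\mathcal R(\bar u)$ is nonempty, convex and weakly compact. It has extreme points by the Krein–Milman theorem. Let $P$ be one of them, and let $N$ be the martingale in (4.2) under $P$. We verify the hypothesis of Lemma 2.4.

Let $L$ be a bounded martingale such that $LB$ and $LN$ are martingales. After subtracting a constant and rescaling, we may assume that $E_P[L_T]=0$ and $|L|\le1/2$. Define
$$P^\pm=(1\pm L_T)\,P.$$

**Step 1.** The laws $P^\pm$ are equivalent to $P$, and $B$ and $N$ are martingales under both. Quadratic variation is unchanged by an equivalent change of measure. Hence $P^\pm\in\mathcal P$, and $W$ remains a Brownian motion.

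**Step 2.** Both numbers $E_{P^\pm}[\Gamma(\bar u)]$ are at most $J(\bar u)$, and their average is $J(\bar u)$. So both equal $J(\bar u)$.

**Step 3.** Let $u\in\mathcal U[0,T]$. The identity (4.3) and the inequality of Lemma 4.2 are almost sure statements, so they hold under $P^\pm$ with the same processes. By Step 1, $M^u$ is a local martingale under $P^\pm$. Its supremum is integrable because the densities are bounded. Thus $E_{P^\pm}[M^u_T]=0$ and
$$
E_{P^\pm}[\Psi_{\bar u}(u)]=E_{P^\pm}\int_0^T\mathcal H_t\cdot v(t)\,dt\ge0.
$$

We have shown that $P^\pm\in\mathcal R(\bar u)$. Since $P=\frac12(P^++P^-)$ is extreme, $L=0$. Lemma 2.4 completes the proof. $\Box$

## 5 Lower bound for the number of orthogonal martingales

From now on, $K$ is continuous and $r=\deg K\in\{1,2,\dots,\infty\}$. Put $\mathbb J=\{j\in\mathbb N:j\le r\}$, where $\mathbb N=\{1,2,\dots\}$. Fix a partition of $\mathbb N$ into infinite sets $\mathbb N_1,\mathbb N_2,\dots$.

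### 5.1 Test functions associated with the kernel

For an open interval $I$, write $\mathcal D(I)=C_c^\infty(I;\mathbb R^n)$. Define the bilinear form
$$
\mathcal K(\psi,\chi)=\int_0^T\!\!\int_0^t\psi(t)\cdot K(t-s)\chi(s)\,ds\,dt.
$$
The next lemma says that inputs acting arbitrarily shortly before a time $\tau$ can steer $r$ later averages of the state independently.

**Lemma 5.1.** There exist $0<\tau<T_1<T$ and nonzero functions $\psi_j\in\mathcal D((T_1,T))$, $j\in\mathbb J$, with the following properties.

(i) The $\psi_j$ are pairwise orthogonal in $L^2$ and are supported in one compact subset of $(T_1,T)$.

(ii) For every $j\in\mathbb J$ and $\varepsilon\in(0,\tau)$, there is $\chi\in\mathcal D((\tau-\varepsilon,\tau))$ such that $\mathcal K(\psi_i,\chi)=\delta_{ij}$ for all $i\in\mathbb J$.

If $K$ is real analytic on $(0,T)$, any $0<\tau<T_1<T$ may be prescribed.

**Proof.** **Step 1.** Suppose that $r<\infty$, and write $K(t)=Ce^{tA}D$ with $A$ of size $r$. Fix any $0<\tau<T_1<T$. For $\psi\in\mathcal D((T_1,T))$ and $\chi\in\mathcal D((\tau-\varepsilon,\tau))$,
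$$
\mathcal K(\psi,\chi)=\mathcal O\psi\cdot\mathcal C\chi,\qquad \mathcal O\psi=\int e^{tA^\top}C^\top\psi(t)\,dt,\quad\mathcal C\chi=\int e^{-sA}D\chi(s)\,ds.
$$
A vector $x$ orthogonal to the range of $\mathcal O$ satisfies $Ce^{tA}x=0$ on an interval, hence for all $t$. These vectors form an $A$-invariant subspace of $\ker C$. If it were nonzero, passing to the quotient would give a smaller realization of $K$. So $\mathcal O$ is onto $\mathbb R^r$. The same argument for $K^\top$ shows that $\mathcal C$ is onto for every $\varepsilon$.

Choose an $r$-dimensional subspace on which $\mathcal O$ is bijective, and let $(\psi_j)$ be an $L^2$-orthogonal basis of it. Then (i) holds. For (ii), choose $\chi$ so that $\mathcal C\chi$ is the $j$th vector of the basis dual to $(\mathcal O\psi_i)$.

**Step 2.** Suppose from now on that $r=\infty$. Call $y\in(0,T)$ regular if $K$ has the form $Ce^{tA}D$ near $y$. If all points were regular, $K$ would be analytic on $(0,T)$ and would have this form on all of $[0,T]$. So there is a non-regular point $y$. Choose
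$$0<\tau<T-y,\qquad t_*=\tau+y,\qquad\tau<T_1<t_*.$$
If $K$ is analytic, no point is regular. In that case we may prescribe $\tau<T_1$, take any $t_*\in(T_1,T)$ and put $y=t_*-\tau$.

For $0<\varepsilon<\min(\tau,t_*-T_1)$, let $I_\varepsilon=(t_*-\varepsilon,t_*)$ and $I'_\varepsilon=(\tau-\varepsilon,\tau)$. We claim that $\mathcal K$ has infinite rank on $\mathcal D(I_\varepsilon)\times\mathcal D(I'_\varepsilon)$.

Otherwise the space $\{(K*\chi)|_{I_\varepsilon}:\chi\in\mathcal D(I'_\varepsilon)\}$ is finite-dimensional. It is invariant under differentiation, because $(K*\chi)'=K*\chi'$. Hence $\pi(d/dt)$ annihilates it for some nonzero polynomial $\pi$. This means that $\pi(d/dt)K=0$ in the sense of distributions on
$$I_\varepsilon-I'_\varepsilon=(y-\varepsilon,y+\varepsilon).$$
Distributional solutions of this equation are classical, and they have the form $Ce^{tA}D$ with a block companion matrix $A$. This contradicts the choice of $y$.

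**Step 3.** We construct $\varepsilon_k\downarrow0$, $f_k\in\mathcal D(I_{\varepsilon_k})$ and $\chi_k\in\mathcal D(I'_{\varepsilon_k})$ such that the $f_k$ have disjoint supports and
$$\mathcal K(f_k,\chi_l)=\delta_{kl}.$$
At stage $k$, take $\varepsilon_k<1/k$ so small that Step 2 applies and $I_{\varepsilon_k}$ misses the supports of $f_1,\dots,f_{k-1}$. The conditions $\mathcal K(f,\chi_l)=0$ and $\mathcal K(f_l,\chi)=0$, $l<k$, define subspaces of finite codimension in $\mathcal D(I_{\varepsilon_k})$ and $\mathcal D(I'_{\varepsilon_k})$. A form of infinite rank does not vanish on their product. So we can choose $f_k$ and $\chi_k$ in these subspaces with $\mathcal K(f_k,\chi_k)=1$.

Take $c_k>0$ with $c_k\|f_k\|_{C^k}\le2^{-k}$, and set
$$\psi_j=\sum_{k\in\mathbb N_j}c_kf_k.$$
These functions are smooth, nonzero, pairwise orthogonal and supported in $[t_*-\varepsilon_1,t_*]$. Property (ii) holds with $\chi=\chi_k/c_k$, for any $k\in\mathbb N_j$ with $\varepsilon_k<\varepsilon$. $\Box$

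### 5.2 A family of linear-quadratic problems

Lemma 5.1 is unaffected if each $\psi_j$ is multiplied by a positive constant. We assume that $\|\psi_j\|_{C^j}\le2^{-j}$, and we shall shrink the $\psi_j$ further when needed. Fix a smooth function $\beta$ that is positive on $[0,\tau)$ and zero on $[\tau,T]$.

Let $\xi_j\in L_G^2(\Omega_{T_1})$ with $|\xi_j|\le1$, let $\mu_j\in[-1,1]$ for $j\in\mathbb J$, and let $\varphi_0\in L_G^1(\Omega_T)$. With $U=\mathbb R^n$, consider
$$
\begin{aligned}
X^u(t)&=\sum_{j\in\mathbb J}\psi_j(t)\xi_j+\int_0^tK(t-s)\beta(s)u(s)\,ds,\\
\Gamma(u)&=\varphi_0+\int_0^T\Big(\tfrac12|X^u(t)|^2+\tfrac12|u(t)|^2-\ell(t)\cdot u(t)\Big)dt,
\end{aligned} \tag{5.1}
$$
where
$$
\ell(s)=\beta(s)\sum_{j\in\mathbb J}\mu_j\int_s^TK(t-s)^\top\psi_j(t)\,dt. \tag{5.2}
$$
The substitution $t=s+y$ shows that $\ell$ is smooth. The free term is bounded and Lipschitz in $t$. It is adapted because every $\psi_j$ vanishes on $[0,T_1]$. Thus (5.1) is a problem with kernel $K$ satisfying (H1)–(H3). By orthogonality,
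$$
\Gamma(0)=\varphi_0+\tfrac12\sum_{j\in\mathbb J}\|\psi_j\|_{L^2}^2\,\xi_j^2. \tag{5.3}
$$

**Proposition 5.2.** A law $P\in\mathcal P$ belongs to $\mathcal R(0)$ if and only if
$$
E_P[\Gamma(0)]=\hat{\mathbb E}[\Gamma(0)]\quad\text{and}\quad E_P[\xi_j\mid\mathcal F^P_{\tau-}]=\mu_j\ \text{ for all }j\in\mathbb J. \tag{5.4}
$$
If such a law exists, then $0$ is an optimal control, and $\mathcal R(\bar u)=\mathcal R(0)$ for every optimal control $\bar u$.

**Proof.** **Step 1.** By (3.4), (5.2) and Fubini's theorem,
$$
\Psi_0(u)=\sum_{j\in\mathbb J}(\xi_j-\mu_j)\,\mathcal K(\psi_j,\beta u). \tag{5.5}
$$
The series is dominated by a constant times $\int_0^T|u|\,dt$. Each $\mathcal K(\psi_j,\beta u)$ is $\mathcal F^P_{\tau-}$-measurable, since $\beta$ vanishes after $\tau$. Hence (5.4) implies $E_P[\Psi_0(u)]=0$ for all $u$, and so $P\in\mathcal R(0)$.

Conversely, let $P\in\mathcal R(0)$. Given $j$ and $\varepsilon$, take $\chi$ from Lemma 5.1(ii), and let $\theta\in Lip(\Omega_{\tau-\varepsilon})$. The controls $u=\pm\theta\chi/\beta$, extended by zero, are admissible. Inserting them in (5.5) gives $E_P[\theta(\xi_j-\mu_j)]=0$. Since $\theta$ and $\varepsilon$ are arbitrary, a monotone class argument gives (5.4).

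**Step 2.** For any two admissible controls $u$ and $w$,
$$
\Gamma(u)=\Gamma(w)+\Psi_w(u)+\tfrac12\int_0^T\big(|X^u-X^w|^2+|u-w|^2\big)dt.
$$
Consequently,
$$
J(u)\ge J(w)+\tfrac12E_P\int_0^T|u-w|^2dt\qquad\text{for all }P\in\mathcal R(w). \tag{5.6}
$$
If $\mathcal R(0)\ne\emptyset$, taking $w=0$ shows that $0$ is optimal.

Let $\bar u$ be any optimal control, and let $P\in\mathcal R(0)\cup\mathcal R(\bar u)$. Applying (5.6) in the appropriate order gives $\bar u=0$, $dt\otimes P$-a.e. Hence $\Gamma(\bar u)=\Gamma(0)$ and $\Psi_{\bar u}(u)=\Psi_0(u)$, $P$-a.s. Since also $J(\bar u)=J(0)$, the law $P$ belongs to both sets. $\Box$

### 5.3 Sharpness of the upper bound

Since $\Sigma$ has more than one element, some affine function $\lambda(\gamma)=\operatorname{tr}(\Lambda\gamma)+\lambda_0$ maps $\Sigma$ onto $[-1,1]$. Choose $\gamma^\pm\in\Sigma$ with $\lambda(\gamma^\pm)=\pm1$, and put
$$
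S_t=\operatorname{tr}(\Lambda\langle B\rangle_t)+\lambda_0t.
$$
Under every $P\in\mathcal P$, we have $dS_t=\lambda(\gamma_t)\,dt$.

**Theorem 5.3.** Let $K$ be continuous with $1\le\deg K\le\infty$. There are deterministic $C^\infty$ functions $\Phi$, $\beta$ and $\ell$ such that the problem with $U=\mathbb R^n$ and
$$
\begin{aligned}
X^u(t)&=\int_0^t\Phi(t,s)\,dS_s+\int_0^tK(t-s)\beta(s)u(s)\,ds,\\
J(u)&=\hat{\mathbb E}\int_0^T\Big(\tfrac12|X^u|^2+\tfrac12|u|^2-\ell\cdot u\Big)dt
\end{aligned} \tag{5.7}
$$
satisfies (H1)–(H3) and has the optimal control $0$. Every reference probability $P$ of every optimal control satisfies $\nu(P)\ge\deg K$.

**Proof.** **Step 1.** We choose the data. Let $\delta=T_1-\tau$ and
$$
O_j=\bigcup_{k\in\mathbb N_j}\big(\tau+2^{-k}\delta,\ \tau+2^{1-k}\delta\big),\qquad j\in\mathbb J.
$$
These open sets are disjoint, and each of them accumulates at $\tau$. Choose smooth functions $\kappa_j\ge0$ with $\{\kappa_j>0\}=O_j$ and $\int\kappa_j=1$. In (5.1), take
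$$
\xi_j=\int_\tau^{T_1}\kappa_j(s)\,dS_s,\qquad\mu_j=e^{-j},\qquad\varphi_0=0.
$$
Shrink $\psi_j$ so that also $\|\psi_j\|_{C^j}\|\kappa_j\|_{C^j}\le2^{-j}$. Then $\Phi(t,s)=\sum_j\psi_j(t)\kappa_j(s)$ is smooth, and (5.1) coincides with (5.7).

**Step 2.** We show that $\mathcal R(0)\ne\emptyset$. On an auxiliary space, take independent signs $\epsilon_j$ with means $\mu_j$, and an independent $d$-dimensional Brownian motion $W$. For $t\in O_j$, let $\gamma_t=\gamma^\pm$ according as $\epsilon_j=\pm1$. Let $\gamma_t=\gamma^+$ at all other times.

The law of $\int_0^\cdot\gamma^{1/2}dW$ belongs to $\mathcal P$. Under it, $\xi_j=\epsilon_j$ is independent of the path up to $\tau$. By (5.3), $\Gamma(0)$ takes its largest possible value $\frac12\sum_j\|\psi_j\|^2_{L^2}$. So (5.4) holds. By Proposition 5.2, $0$ is optimal, and it remains to consider an arbitrary $P$ satisfying (5.4).

**Step 3.** We exhibit $r$ martingales that jump at $\tau$. By Step 2 and (5.3), the first condition in (5.4) forces $|\xi_j|=1$, $P$-a.s. Now $\xi_j$ is an average of $\lambda(\gamma_t)\in[-1,1]$ with a weight that is positive on $O_j$. Hence $\lambda(\gamma_t)=\xi_j$ for a.e. $t\in O_j$, and for every $\varepsilon\in(0,\delta)$,
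$$
\xi_j=\frac{\int_\tau^{\tau+\varepsilon}\kappa_j(s)\,dS_s}{\int_\tau^{\tau+\varepsilon}\kappa_j(s)\,ds},\qquad P\text{-a.s.}
$$
By right-continuity of the filtration, $\xi_j$ is $\mathcal F^P_\tau$-measurable. Together with the second condition in (5.4), this shows that
$$
L^j_t=(\xi_j-\mu_j)I_{\{t\ge\tau\}},\qquad j\in\mathbb J, \tag{5.8}
$$
are bounded martingales.

**Step 4.** Fix $l\in\mathbb J$, and put $\xi=(\xi_1,\dots,\xi_l)^\top$ and $\mu=(\mu_1,\dots,\mu_l)^\top$. We claim that the matrix
$$
V_l=E_P\big[(\xi-\mu)(\xi-\mu)^\top\,\big|\,\mathcal F^P_{\tau-}\big]
$$
is a.s. nonsingular.

The conditional law of $\xi$ is a.s. a probability on $\{-1,1\}^l$ with mean $\mu$. If its covariance were singular, its support would have a proper affine hull. This hull is spanned by integer points, so it lies in a hyperplane with rational coefficients. It also contains $\mu$. This is impossible, because $1,e^{-1},\dots,e^{-l}$ are linearly independent over $\mathbb Q$.

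**Step 5.** Suppose that $L^1,\dots,L^l$ have representations (2.1) with the same $N=(N^1,\dots,N^k)^\top$. Since $B$ is continuous, comparing jumps at $\tau$ gives
$$\xi-\mu=\rho_\tau\,\Delta N_\tau.$$
Here $\rho_\tau$ is an $l\times k$ matrix, which is $\mathcal F^P_{\tau-}$-measurable by predictability. Conditioning on the sets where $\rho_\tau$ is bounded, we obtain
$$
V_l=\rho_\tau\,E_P\big[\Delta N_\tau\Delta N_\tau^\top\,\big|\,\mathcal F^P_{\tau-}\big]\,\rho_\tau^\top.
$$
The right side has rank at most $k$, so $k\ge l$ by Step 4. As $l\in\mathbb J$ is arbitrary, $\nu(P)\ge\deg K$. $\Box$

**Remark 5.4.** The obstruction lies in the adjoint equation itself. In (5.7) there is no terminal cost, and the coefficients of the state equation do not depend on $x$. The adjoint equation of [20] therefore gives $Y(t)=\bar g_x(t)=\sum_j\psi_j(t)\xi_j$. Its martingale decomposition is
$$
Z(t,s)=0,\qquad N(t,s)=\sum_{j\in\mathbb J}\psi_j(t)L^j_s,\qquad s\le t.
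$$
The $\psi_j$ are orthogonal, so each $L^j$ is recovered from $N$ by integration in $t$. By Step 5, the field $N$ cannot be driven by fewer than $\deg K$ martingales.

**Remark 5.5.** For $K=I_n$, there is an example that is a $G$-SDE with smooth deterministic coefficients. Let $\kappa=(\kappa_1,\dots,\kappa_n)^\top$ and $\mu=(e^{-1},\dots,e^{-n})^\top$, and consider
$$
dX=\beta u\,dt+\kappa\,dS,\quad X(0)=0,\qquad \Gamma(u)=\tfrac12|X(T)|^2+\int_0^T\big(\tfrac12|u|^2-\beta\,\mu\cdot u\big)dt.
$$
Here $\Gamma(0)=\frac12|\xi|^2$ and $\Psi_0(u)=(\xi-\mu)\cdot\int_0^T\beta u\,dt$. With these formulas in place of (5.3) and (5.5), the same proofs show that $0$ is optimal and that every reference probability has $\nu(P)\ge n$.

## 6 Reference probabilities for kernels of infinite degree

In this section, we show that infinite degree allows any volatility model to be imposed on a subinterval.

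Fix $\gamma^*\in\Sigma$ of maximal Frobenius norm. By the Cauchy–Schwarz inequality, $\gamma^*$ is the only maximizer of $\gamma\mapsto\operatorname{tr}(\gamma^*\gamma)$ on $\Sigma$. Given $0<\tau<T_1<T$ and $Q\in\mathcal P$, let $P_Q$ be the law under which the three pieces
$$
(B_t)_{t\le\tau},\qquad(B_t-B_\tau)_{\tau\le t\le T_1},\qquad(B_t-B_{T_1})_{T_1\le t\le T}
$$
are independent, the middle piece has the same law as under $Q$, and the other two are Brownian motions with covariance matrix $\gamma^*$. Then $P_Q\in\mathcal P$.

**Theorem 6.1.** Let $K$ be continuous with $\deg K=\infty$. There exist $0<\tau<T_1<T$ and data $(\psi_j,\xi_j,\beta,\varphi_0)$ in (5.1) with the following property. For every $Q\in\mathcal P$ there is a deterministic smooth function $\ell$ such that $0$ is optimal and
$$\mathcal R(\bar u)=\{P_Q\}\qquad\text{for every optimal control }\bar u.$$
If $K$ is real analytic on $(0,T)$, any $0<\tau<T_1<T$ may be prescribed.

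**Proof.** Take $\tau$, $T_1$ and $\psi_j$ from Lemma 5.1. Shrink the $\psi_j$ so that $\|\psi_{2j-1}\|_{L^2}=\|\psi_{2j}\|_{L^2}$ for all $j$. Let $\eta_1,\eta_2,\dots$ enumerate the finite sums
$$\sum_iz_i\cdot(B_{t_i}-B_\tau),\qquad z_i\in\mathbb Q^d,\quad t_i\in\mathbb Q\cap[\tau,T_1].$$
Set
$$
\xi_{2j-1}=\cos\eta_j,\qquad\xi_{2j}=\sin\eta_j,\qquad\varphi_0=\operatorname{tr}\big[\gamma^*\big(\langle B\rangle_\tau+\langle B\rangle_T-\langle B\rangle_{T_1}\big)\big].
$$
These data do not depend on $Q$. Given $Q$, define $\ell$ by (5.2) with $\mu_j=E_Q[\xi_j]$. By Proposition 5.2, it suffices to show that $P_Q$ is the only law satisfying (5.4).

Since $\cos^2+\sin^2=1$, formula (5.3) shows that $\Gamma(0)-\varphi_0$ is constant. Hence the first condition in (5.4) holds exactly when $\gamma_t=\gamma^*$ a.e. outside $[\tau,T_1]$. By Lévy's theorem, this says that the first and last pieces are Brownian motions with covariance matrix $\gamma^*$, and that the last piece is independent of the other two.

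The second condition in (5.4) reads
$$
E_P\big[e^{\mathrm i\eta_j}\,\big|\,\mathcal F^P_{\tau-}\big]=E_Q\big[e^{\mathrm i\eta_j}\big],\qquad j\ge1.
$$
By continuity, it extends to all real coefficients and all times in $[\tau,T_1]$. It therefore says that the middle piece is independent of the first and has the same law as under $Q$. The two conditions together hold exactly when $P=P_Q$. $\Box$

**Remark 6.2.** Theorem 6.1 shows that infinitely many orthogonal martingales may be needed even when all martingales are continuous. Partition $[\tau,T_1]$ into Borel sets $A_1,A_2,\dots$, each of positive measure in every subinterval. Let $W$ be a $d$-dimensional Brownian motion, and let $w^1,w^2,\dots$ be real Brownian motions on $[\tau,T_1]$, all independent. Let $Q$ be the law of $\int_0^\cdot\gamma^{1/2}dW$, where $\gamma_t=\gamma^*$ outside $[\tau,T_1]$ and
$$
\gamma_t=\gamma^-+\tfrac12(1+\tanh w^j_t)(\gamma^+-\gamma^-),\qquad t\in A_j.
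$$
Then $P_Q=Q$. The process $\langle B\rangle$ determines each $w^j$ a.e. on $A_j$, hence everywhere by continuity. So the filtration of $B$ is generated by $W,w^1,w^2,\dots$. All its martingales are continuous, and $\nu(P_Q)=\infty$.

By Theorem 4.3, this law cannot be the only reference probability of an optimal control when $\deg K<\infty$. Thus, among continuous kernels, every $P_Q$ can be imposed exactly when $\deg K=\infty$.

**Remark 6.3.** For kernels of finite degree, the martingales (5.8) all jump at one deterministic time. We do not know whether, for every such kernel, one can force $\deg K$ continuous orthogonal martingales instead.
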